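# When Five Patients per Cluster Identify Dose Effects under Unmeasured Within- and Between-Cluster Confounding in Rank-Preserving Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered observational studies usually have unmeasured confounders at two levels. Preference-based instrumental variable analyses address within-cluster confounding and fixed effect models address between-cluster confounding, but both are biased when the two occur together. We determine when the effect of a continuous dose can still be identified.

In our model, each cluster turns a patient's unmeasured rank into a dose by its own unknown increasing rule. The outcome is an unknown function of the dose and increases with the sum of a cluster term and a light-tailed patient term. The cluster term may depend on the rule, and the patient term on the rank. The patient-level variables have the same joint distribution in all clusters.

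Under continuity and support conditions, and a completeness condition on the within-cluster confounding, five patients per cluster identify all individual counterfactual outcomes if and only if the dose equation is not additive. Additive means that some increasing transformation of the dose is a cluster term plus an independent light-tailed patient term. The usual linear mixed model is therefore in the only exceptional class, where exactly one parameter stays unidentified at every cluster size.

If the patient term is a monotone function of rank plus independent noise, as with normal confounders, and the dose densities satisfy a moment condition, completeness is not needed. Four patients then suffice, and three do not in general. For a linear effect we also give a closed-form estimator. Given finite fourth moments, it converges at the parametric rate with four patients per cluster whenever the mean absolute dose difference varies between clusters.

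## 1 Introduction

Patients in observational studies are often grouped by facility or physician, and unmeasured confounders can act on both the group and the individual. Consider the effect of erythropoiesis-stimulating agents on hemoglobin among dialysis patients. Within a facility, sicker patients receive higher doses and have lower hemoglobin. Between facilities, dosing habits go together with other aspects of care.

Li, Lee, Port and Robinson [1] derived the asymptotic bias of four estimators in a linear mixed model with both types of confounding. Preference-based instrumental variable analysis (IVA) removes within-cluster confounding as clusters grow. The fixed effect (FE) estimator removes between-cluster confounding. When both types are present, none of the four estimators is consistent in general, and the analyst must judge from subject knowledge which type dominates. This situation is common [2]. It leaves open whether another method could remove both types. Li et al. also ask what happens when effects are nonlinear.

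The closest identification results do not settle this. Results for nonlinear models with a confounded continuous exposure need an observed, valid instrument [3–5], or groups so large that each group's dose distribution is known [6]. Results for small clusters, such as [7], take the exposure to be unconfounded within clusters. Here the would-be instrument is the cluster's dosing rule. It is an unobserved function, it is associated with the cluster's own effect on the outcome, and a handful of patients cannot reveal it.

We answer the question for a nonparametric model in which dose and outcome preserve patients' unmeasured ranks, the cluster and patient effects on the outcome add on a latent scale, and the patient-level variables have a common distribution across clusters. The continuity, support and tail conditions are listed in Section 3. We show that:

- (a) Under a completeness condition, five patients per cluster identify all individual counterfactual outcomes, unless the dose equation is additive on some scale. The model of [1] is additive, so no estimator could have succeeded there.
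- (b) With monotone confounding, independent noise and a moment condition on the dose densities, four patients give the same conclusion without completeness. Three do not.
- (c) A linear effect can be estimated in closed form at the parametric rate from clusters of four, if the spread of doses varies between clusters and fourth moments are finite.

## 2 Between- and Within-Cluster Confounders

We observe a dose $T_{ij}$ and an outcome $Y_{ij}$ for patients $j=1,\dots,n$ in independent, identically distributed (i.i.d.) clusters $i=1,\dots,m$. The cluster size $n$ is fixed. Doses and outcomes take values in open intervals $\mathcal T$ and $\mathcal Y$. We omit measured covariates.

Each cluster has two unmeasured features: a dosing rule $Q_i$ and a contribution $B_i$ to the outcome. The rule $Q_i$ is the quantile function of the cluster's doses, and we write $F_i=Q_i^{-1}$. Dependence between $Q_i$ and $B_i$ is *between-cluster confounding*. This includes direct effects of the cluster on the outcome.

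Each patient also has two unmeasured features: a rank $V_{ij}$ in the demand for dose and a contribution $U_{ij}$ to the outcome. Dependence between $V_{ij}$ and $U_{ij}$ is *within-cluster confounding*.

## 3 Methods

### 3.1 A Nonparametric Model for Dose and Outcome

Let $Y_{ij}(t)$ be the potential outcome at dose $t$. The model is

$$T_{ij}=Q_i(V_{ij}),\qquad Y_{ij}(t)=G(t,\,B_i+U_{ij}),\qquad Y_{ij}=Y_{ij}(T_{ij}).\tag{1}$$

A *structure* consists of $G$, the distribution of $(U,V)$ and the distribution of $(Q,B)$. All three are unknown. We call $X$ *light-tailed* if $Ee^{c|X|}<\infty$ for some $c>0$. The assumptions are:

- **(A1)** The pairs $(U_{ij},V_{ij})$ are i.i.d. and independent of $(Q_i,B_i)$, and $V_{ij}$ is uniform on $(0,1)$.
- **(A2)** $Q_i$ is an increasing homeomorphism of $(0,1)$ onto $\mathcal T$. The function $G$ is continuous, and each $G(t,\cdot)$ is an increasing homeomorphism of $\mathbb R$ onto $\mathcal Y$.
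- **(A3)** $U$ is light-tailed. Its conditional distribution function given $V$ is continuous and strictly increasing on $\mathbb R$.
- **(A4)** The conditional distribution of $B_i$ given $Q_i$ has no atoms. For each $t\in\mathcal T$, the share $F_i(t)$ of patients dosed below $t$ is not a discrete random variable.

The rules $Q_i$ need not belong to a finite-dimensional family, and they may or may not cross one another.

Let $H(t,\cdot)$ be the inverse of $G(t,\cdot)$, so that $H(T_{ij},Y_{ij})=B_i+U_{ij}$. By (A2), $H$ is continuous. Our target is the *counterfactual map*

$$(t,y,t')\mapsto G\{t',H(t,y)\}.$$

It gives the outcome at dose $t'$ of a patient observed at $(t,y)$. It therefore determines the distribution of every $Y(t')$, including average and quantile effects.

### 3.2 A Rank-Based Instrumental Variable Estimator

For a linear effect, $G(t,u)=\beta t+u$, fix $r\ge2$ with $2r\le n$. For each set $S$ of $r$ patients in cluster $i$, define:

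- $D^Y_{iS}$, the outcome of the highest-dosed patient in $S$ minus the mean outcome in $S$;
- $D^T_{iS}$, the highest dose in $S$ minus the mean dose in $S$;
- $Z_{iS}$, the average of $D^T_{iS'}$ over the sets $S'$ of size $r$ that are disjoint from $S$.

The estimator is

$$\widehat\beta_r=\frac{\widehat{\operatorname{Cov}}(Z,D^Y)}{\widehat{\operatorname{Cov}}(Z,D^T)},$$

with sample covariances taken over all pairs $(i,S)$.

Differencing removes $B_i$, as in FE. The order of the doses is the order of the ranks, whatever $Q_i$ is. Within-cluster confounding therefore adds the same constant to the mean of $D^Y$ in every cluster, and the covariance removes that constant.

## 4 Identification and Bias When Both Types of Confounders Exist

### 4.1 True Models

We require the true structure to satisfy one of two conditions. Competing structures need satisfy neither.

- **(C)** *Completeness.* If $h$ is continuous on $[0,1]$ and $E\{h(V)\mid U\}=0$, then $h=0$.
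- **(M)** *Monotone confounding.* $U=k(V)+\varepsilon$, where $k$ is monotone, possibly constant, and $\varepsilon$ is independent of $V$. Also, $F_i$ has a density $f_i$ with $E\int_K f_i^4<\infty$ for every compact $K\subset\mathcal T$.

In the model of [1], $V$ is the rank of $W'\alpha_w+\epsilon^t$ and $U=W'\beta_w+\epsilon^y$, with independent normal errors. If the confounder $W$ is normal, (M) holds.

If instead $W$ is a light-tailed scalar with any density and $\alpha_w\beta_w\ne0$, then (C) holds. Deconvolving $\epsilon^y$ gives $E\{h(V)\mid W\}=0$. This Gaussian convolution is analytic in $W$, so it vanishes identically, and $h=0$.

We call the dose equation *additive* if there are a continuous, strictly increasing $\delta$ and a nonrandom function $\ell$, with $\ell(V)$ light-tailed, such that almost surely

$$\delta\{Q_i(v)\}=a_i+\ell(v)\quad\text{for all }v.\tag{2}$$

The model of [1] with normal $W$ is additive with $\delta(t)=t$.

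### 4.2 Identification

The first theorem shows that a few patients per cluster force the outcome model to hold inside almost every cluster. The theorems are proved in the Appendix.

**Theorem 1.** *Let the true structure satisfy (A1)–(A3), and either (C) with $n\ge5$ or (M) with $n\ge4$. Take any other population of clusters, assuming only that its patients are i.i.d. within each cluster. Suppose that $n$ patients from one cluster have the same joint distribution in both populations.*

*Then almost every cluster of the second population, with dose distribution function $F^*$, has a number $B^*$ such that, within that cluster,*

$$\big(H(T,Y)-B^*,\ F^*(T)\big)\quad\text{has the distribution of}\quad(U,V).$$

The distribution of the dosing rules need not be identified for this to hold. Theorem 1 lets us argue as though clusters were infinitely large, which leads to the main result.

**Theorem 2.** *Let the true structure satisfy (A1)–(A4), and either (C) with $n\ge5$ or (M) with $n\ge4$. Consider all structures that satisfy (A1)–(A4) and give the same distribution to $(T_{ij},Y_{ij})_{j\le n}$.*

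*(a) If the true dose equation is not additive, they all have the true counterfactual map.*

*(b) If it is additive on the scale $\delta$, their counterfactual maps are exactly*

$$G\big[t',\,H(t,y)+c\{\delta(t)-\delta(t')\}\big],\qquad c\in\mathbb R.\tag{3}$$

*Each of these maps is compatible with the data at every cluster size.*

The proof also shows that additivity is determined by the joint distribution of four doses. The criterion is simpler when part of the cluster's preference is an independent random shift, as in [1].

**Corollary.** *Under the conditions of Theorem 2, suppose that $Q_i=A_i+Q_i^\circ$, where $A_i$ has no atoms and is independent of $Q_i^\circ$. If the clusters' dose distributions are not almost surely translates of one distribution, the counterfactual map is identified.*

In that setting, any difference between clusters in the spread or shape of their doses is enough.

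### 4.3 Asymptotic Bias

The estimator of Section 3.2 needs neither (C), (M), (A3) nor (A4).

**Theorem 3.** *Let $Y_{ij}=\beta T_{ij}+B_i+U_{ij}$ and $T_{ij}=Q_i(V_{ij})$, with $Q_i$ strictly increasing and $E(T^4+U^4)<\infty$. Given the cluster, let $(U_{ij},V_{ij})$ be i.i.d., with $V_{ij}$ uniform and $E(U_{ij}\mid V_{ij},\text{cluster})=k(V_{ij})$ for an arbitrary function $k$ common to all clusters. Put*

$$\Delta_{ir}=\int_0^1(rv^{r-1}-1)\,Q_i(v)\,dv,\qquad \kappa_r=\int_0^1(rv^{r-1}-1)\,k(v)\,dv.$$

*(a) If $n\ge2r$ is fixed and $\operatorname{Var}(\Delta_{ir})>0$, then as $m\to\infty$,*

$$\sqrt m\,(\widehat\beta_r-\beta)\to_d N\!\left(0,\ \frac{E\zeta_i^2}{\operatorname{Var}(\Delta_{ir})^2}\right),$$

*where $\zeta_i$ is the average over $S$ of $(Z_{iS}-E\Delta_{ir})(D^Y_{iS}-\beta D^T_{iS}-\kappa_r)$.*

*(b) Some $r\ge2$ has $\operatorname{Var}(\Delta_{ir})>0$ unless the dose distributions are almost surely translates of one distribution. In that case $\beta$ is not identified at any cluster size.*

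For $r=2$, $\Delta_{i2}$ is half the mean absolute difference between two doses in cluster $i$.

Table 1 compares the estimators when $T_{ij}=a_i+\sigma_iX_{ij}$ under (A1). Here $\sigma_i>0$, and $X=\ell(V)$ is strictly increasing in $V$ with mean zero and variance one. We write $c_b=\operatorname{Cov}(a_i,B_i)$ and $c_w=\operatorname{Cov}(X,U)$. The first three entries are ratios of between-cluster, total and within-cluster covariances. They reduce to the formulae of [1] when $\sigma_i$ is constant.

| Method | Asymptotic bias as $m\to\infty$ with $n$ fixed |
|---|---|
| IVA | $\dfrac{c_b+c_wE\sigma_i/n}{\operatorname{Var}(a_i)+E\sigma_i^2/n}$ |
| Ordinary least squares | $\dfrac{c_b+c_wE\sigma_i}{\operatorname{Var}(a_i)+E\sigma_i^2}$ |
| FE | $\dfrac{c_wE\sigma_i}{E\sigma_i^2}$ |
| $\widehat\beta_2$, for $n\ge4$ and nonconstant $\sigma_i$ | $0$ |

*Table 1. Asymptotic bias when both types of unmeasured confounders exist.*

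## 5 Counterexamples

In both examples $Y_{ij}(t)=B_i+U_{ij}$, where $B_i$ and $U_{ij}$ are standard normal and independent of each other and of the doses. The true effect is zero, and (A1)–(A4) and (M) hold.

### 5.1 When Clusters Have Three Patients

Let $p$ be the standard logistic density, and give cluster $i$ the dose density

$$f_i(t)=\frac{1+\xi_i}{2}\,p\big(t-A_i-\tfrac12\big)+\frac{1-\xi_i}{2}\,p\big(t-A_i+\tfrac12\big).$$

Here $A_i$ is standard normal. Independently, $\xi_i$ equals $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. The ratio of the two logistic densities lies in $[1/e,e]$, so $f_i>0$.

The variance of $f_i$ is $\pi^2/3+(1-\xi_i^2)/4$, which differs between clusters. By the Corollary, four patients identify the effect.

The distribution of three doses depends on $\xi_i$ only through its first three moments, $0,1,0$. A fair sign $\xi_i=\pm1$ has the same moments and makes the dose equation additive with $\delta(t)=t$. By Theorem 2(b), every linear effect is then compatible with the data. Hence four cannot be replaced by three under (M).

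### 5.2 When Tails Are Unrestricted

Fix $n\ge2$ and put $\omega=n+2$. Let $\rho$ be the bounded positive density with characteristic function $\widehat\rho(s)=(1-|s|)_+e^{-s^2/2}$. Let $A_i$ have density $\rho$, let $\xi_i$ be an independent fair sign, and take

$$f_i(A_i+x)=\rho(x)\left\{1+\tfrac13\cos(\omega x)+\tfrac13\,\xi_i\cos(n\omega x)\right\}.$$

The two shapes differ but have the same characteristic function near zero. They are therefore not translates of each other.

The joint characteristic function of $n$ doses has the factor $\widehat\rho(\sum_j s_j)$. In its expansion, a term of odd degree in $\xi_i$ is supported where $\sum_j s_j$ lies within $n$ of a nonzero multiple of $\omega$. Such terms vanish. The data thus have the same distribution as when $\xi_i\equiv1$, in which case $T_{ij}=A_i+\ell(V_{ij})$.

If (A3) did not require light tails, the identity

$$B_i+U_{ij}=\beta T_{ij}+(B_i-\beta A_i)+\{U_{ij}-\beta\ell(V_{ij})\}$$

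would give an admissible structure for every $\beta$. So if the tail condition is simply deleted, no fixed cluster size suffices under (M).

## 6 Discussion

Under the conditions of Theorem 2, being forced to choose between the two types of confounding is a feature of additive dose equations. Otherwise the data determine the effect. With a linear effect, they then also determine the biases of IVA and FE separately. The differences between those two estimates and $\widehat\beta_2$ estimate these biases whenever Theorem 3(a) applies.

The closest earlier work concerns triangular models. Torgovitsky [4] and D'Haultfœuille and Février [5] identify rank-preserving outcome functions by composing quantile-to-quantile maps between the values of an observed, valid instrument. Lemma 2 below uses these maps too, and its uniqueness statement parallels conjoint measurement [8]. D'Haultfœuille, Hoderlein and Sasaki [6] let groups affect the outcome directly when their known dose distributions cross. They allow more general effect heterogeneity than (1), so neither model contains the other. In linear models, differences in variances or higher moments across observed environments are a known source of identification [9–11]. Our estimator combines that idea with Gini regression [12] and leave-out instruments [13].

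Theorem 1 is the step that removes the need to observe or estimate the dosing rule. Identification results for repeated measurements usually recover the latent distribution, assuming finitely many types or injective operators [14,15]. We restrict the rules in neither way. Lemma 1 adapts the phase argument behind Kotlarski's lemma and triple correlations [16,17], where band-limited counterexamples like that of Section 5.2 are familiar. Combining tied exposures with deconvolution follows Evdokimov [7]. An earlier instance of small rank patterns forcing a whole distribution is the characterization of independence by four-point patterns [18].

The main limitation is (A1). Patients of a given dose rank must be comparable across clusters, apart from the shift $B_i$. This can fail when clusters weigh patient characteristics differently or add different amounts of pure dosing noise. If $\kappa_r$ becomes a cluster-specific $\kappa_{ir}$, the asymptotic bias of $\widehat\beta_r$ is $\operatorname{Cov}(\kappa_{ir},\Delta_{ir})/\operatorname{Var}(\Delta_{ir})$.

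Theorems 1 and 2 concern continuous doses and outcomes, and they give no convergence rate for a nonparametric estimator of $G$. We do not know whether four patients suffice under (C), or whether Theorem 2 holds at a fixed cluster size without either (C) or (M).

## Appendix: Derivations

We drop the cluster index, so $i$ now denotes the imaginary unit. We write $\varphi_X$ for the characteristic function of $X$. A light-tailed distribution is determined by its moments, and its characteristic function is analytic and has isolated real zeros.

### A.1 Two Lemmas

**Lemma 1.** *Let $X$ be light-tailed, and choose $\eta>0$ so that $\varphi_X$ has no zero in $[-2\eta,2\eta]$. For a distribution $P$ on $\mathbb R$, put $z=\varphi_P/\varphi_X$ on that interval.*

*(a) If $z(s)z(s')=z(s+s')$ for all rational $s,s'\in[-\eta,\eta]$, then $P$ is the distribution of $X+b$ for some $b$.*

*(b) Suppose that $P$ is random and $E\prod_{j=1}^4\varphi_P(s_j)=\prod_{j=1}^4\varphi_X(s_j)$ whenever $\sum_js_j=0$. Then almost surely $P$ is the distribution of $X+b$ for some $b=b(P)$.*

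*Proof.* (a) By continuity, the identity holds for all $s,s'\in[-\eta,\eta]$. Since $z(0)=1$ and $z(-s)=\overline{z(s)}$, we have $|z(s)|=1$, and hence $z(s)=e^{ibs}$ near zero. Thus $\varphi_P=\varphi_{X+b}$ near zero. It follows that $P$ has the moments of $X+b$, which determine it.

(b) For $s,s'\in[-\eta,\eta]$, the hypothesis, with some $s_j$ set to zero, gives

$$\begin{aligned}E|z(s)z(s')-z(s+s')|^2={}&E\{z(s)z(s')z(-s)z(-s')\}\\&-2\operatorname{Re}E\{z(s)z(s')z(-s-s')\}\\&+E\{z(s+s')z(-s-s')\}=1-2+1=0.\end{aligned}$$

Now apply (a). The shift $b(P)$ is a difference of means and so is measurable. ∎

Let $\mathcal N$ be the vector space of continuous functions $\delta$ on $\mathcal T$ for which there is a nonrandom $\ell$ such that $\delta\circ Q-\ell$ is almost surely a constant function.

**Lemma 2.** *Suppose that $Q$ is as in (A2) and that no $F(t)$ is a discrete random variable.*

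*(a) Every nonconstant $\delta\in\mathcal N$ is strictly monotone, and any two are affine functions of each other.*

*(b) If $Q=A+Q^\circ$, where $A$ has no atoms and is independent of $Q^\circ$, then every $\delta\in\mathcal N$ is affine.*

*Proof.* (a) Let $L$ be the set of values taken by $\delta$ at its local extrema, strict or not. Each is the maximum or minimum of $\delta$ on an interval with rational endpoints, so $L$ is countable. Let $\mathcal E$ consist of the endpoints in $\mathcal T$ of the components of the open sets $\{\delta\ne c\}$, $c\in L$. Then $\mathcal E$ is countable. It is nonempty if $L$ is, because $\delta$ is not constant.

Fix a rule $Q_0$ for which $\delta\circ Q_0-\ell$ is constant. Almost surely, $\gamma=Q_0\circ F$ is a homeomorphism of $\mathcal T$ with $\delta\circ\gamma=\delta+\tau$ for a constant $\tau$. It maps local extrema to local extrema, and maps $\{\delta\ne c\}$ onto $\{\delta\ne c+\tau\}$. Hence $\gamma(\mathcal E)\subset\mathcal E$.

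For $t\in\mathcal E$, this puts $F(t)$ almost surely in the countable set $Q_0^{-1}(\mathcal E)$, a contradiction. So $\delta$ has no local extremum and is strictly monotone.

Given nonconstant $\delta_1,\delta_2\in\mathcal N$, choose $c$ so that $\delta_2-c\delta_1$ takes the same value at two points. This member of $\mathcal N$ is not strictly monotone, so it is constant.

(b) Condition on a typical $Q^\circ$. Then $F(t)=F^\circ(t-A)$ is not discrete, and both $\delta$ and the identity belong to the space $\mathcal N$ of the conditional population. Apply (a). ∎

### A.2 Proof of Theorem 1 under (C)

Put $R_j=H(T_j,Y_j)$, which equals $B+U_j$ in the true population. Stars refer to the second population. Tied doses have probability zero, so $F^*$ is almost surely continuous. Thus $V_j^*=F^*(T_j)$ is uniform within the cluster, and the $V_j^*$ are almost surely ordered as the doses are.

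*Step 1: the residual distribution.* Whenever $s_1+\dots+s_4=0$,

$$E\exp\Big(i\sum_{j\le4}s_jR_j\Big)=\prod_{j\le4}\varphi_U(s_j)$$

in the true population, and hence in the second. By Lemma 1(b), almost every cluster of the second population has a number $B^*$ such that $U^*=R-B^*$ has the distribution of $U$ within that cluster.

*Step 2: the fifth patient removes the cluster term.* Let $O$ be any event defined by the ordering of $T_1,\dots,T_4$. For arbitrary $s_1,\dots,s_4$ with sum $s$, Step 1 and conditional independence give

$$E\Big[1_O\exp\Big(i\sum_{j\le4}s_jR_j-isR_5\Big)\Big]=E\Big[1_O\exp\Big(i\sum_{j\le4}s_jU_j^*\Big)\Big]\,\varphi_U(-s).$$

The same identity holds without stars, and the left sides agree. We cancel $\varphi_U(-s)$ away from its isolated zeros and extend by continuity. Therefore $(U_1^*,\dots,U_4^*)$ and the ordering of $V_1^*,\dots,V_4^*$ have the same joint distribution as their unstarred versions.

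*Step 3: an isometry.* For bounded measurable $u:\mathbb R\to\mathbb R$, define

$$M_u(v)=E\{u(U)1(V\le v)\},\qquad M_u^*(v)=E\{u(U^*)1(V^*\le v)\mid\text{cluster}\}.$$

For two such functions $u$ and $w$,

$$\begin{aligned}E\int_0^1M_u^*M_w^*\,dv&=E\{u(U_1^*)w(U_2^*)\,1(V_1^*,V_2^*\le V_4^*)\},\\E\int_0^1v\,M_u^*M_w^*\,dv&=E\{u(U_1^*)w(U_2^*)\,1(V_1^*,V_2^*,V_3^*\le V_4^*)\}.\end{aligned}$$

By Step 2, these equal $\int M_uM_w\,dv$ and $\int vM_uM_w\,dv$, respectively.

The functions $M_u$ form a dense subspace of $L^2(0,1)$. Indeed, if $x$ is orthogonal to all of them, then the continuous function $h(v)=\int_v^1x$ satisfies $E\{u(U)h(V)\}=0$ for every $u$. Condition (C) gives $h=0$, so $x=0$.

Hence $M_u\mapsto M_u^*$ is well defined and extends to a linear isometry $J$ from $L^2(0,1)$ into the square-integrable functions of (cluster, $v$). By continuity,

$$\langle Jx,\ v\,Jy\rangle=\langle x,\ v\,y\rangle\qquad\text{for all }x,y\in L^2(0,1).\tag{4}$$

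*Step 4: the isometry is the identity.* Taking $u\equiv1$ shows that $Jv=v$. Suppose that $Jv^l=v^l$. By (4),

$$\langle Jv^{l+1},v^{l+1}\rangle=\langle Jv^{l+1},v\,Jv^l\rangle=\|v^{l+1}\|^2=\|Jv^{l+1}\|^2.$$

Thus $\|Jv^{l+1}-v^{l+1}\|^2=0$. The powers $v,v^2,\dots$ span a dense subspace, so $Jx=x$ for every $x$.

In particular, $M_u^*=M_u$ almost everywhere. Let $u$ range over the indicators of half-lines with rational endpoints, and use continuity in $v$. In almost every cluster, $(U^*,V^*)$ then has the distribution function of $(U,V)$. ∎

### A.3 Proof of Theorem 1 under (M)

Define $R_j$ and $V_j^*$ as above. As independent summands of $U$, both $k(V)$ and $\varepsilon$ are light-tailed. We take $k$ nondecreasing; the other case is symmetric. Choose $\eta$ as in Lemma 1 for $X=\varepsilon$.

*Step 1: nearly tied doses.* Fix a compact interval $K\subset\mathcal T$. In either population, for $t\in K$, $|s|\le2\eta$ and small $h>0$, put

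$$w_h(t,s)=\frac{E\{e^{isR}\,1(|T-t|\le h)\mid\text{cluster}\}}{2h\,\varphi_\varepsilon(s)}.$$

For $s,s'\in[-\eta,\eta]$, consider

$$I_h=E\int_K\big|w_h(t,s)w_h(t,s')-w_h(t,s+s')w_h(t,0)\big|^2dt,\qquad N_h=E\int_Kw_h(t,0)^4\,dt.$$

Both expand into products of four conditional expectations. They are therefore determined by the distribution of four patients and agree in the two populations.

In the true population, $w_h(\cdot,s)$ is a moving average of $e^{is\{B+k(F(t))\}}f(t)$. By the moment condition in (M), it converges to this function in $L^4$ of (cluster, $t\in K$). So $N_h$ is bounded and $I_h\to0$ as $h\to0$.

In the second population, Fatou's lemma along a sequence $h\to0$ gives $\liminf\int_Kw_h(t,0)^4dt<\infty$ almost surely. The functions $w_h(\cdot,0)$ are moving averages of the cluster's dose distribution. Weak compactness in $L^4(K)$ therefore shows that this distribution has a density $f^*$ on the interior of $K$.

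Let $z_t(s)=E(e^{isR}\mid T=t,\text{cluster})/\varphi_\varepsilon(s)$. By Lebesgue's differentiation theorem, $w_h(t,s)\to f^*(t)z_t(s)$ for almost every $t$. A second application of Fatou's lemma gives

$$E\int_Kf^*(t)^4\,|z_t(s)z_t(s')-z_t(s+s')|^2\,dt=0.$$

Take rational $s,s'$ and countably many $K$ exhausting $\mathcal T$. By Lemma 1(a), the distribution of $R$ given the cluster and the dose is almost surely a translate of that of $\varepsilon$.

*Step 2: removing the noise.* We can now write $R_j=X_j^*+\varepsilon_j^*$. Here $X_j^*$ is a function of the cluster and $T_j$, and the $\varepsilon_j^*$ are i.i.d. copies of $\varepsilon$, independent of the cluster and the doses. Divide the joint characteristic function of $(T_j,R_j)_{j\le4}$ by $\prod_j\varphi_\varepsilon(s_j)$ and extend by continuity. This shows that

$$(T_j,X_j^*)_{j\le4}\quad\text{has the true distribution of}\quad(T_j,\,B+k(V_j))_{j\le4}.\tag{5}$$

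*Step 3: monotonicity.* By (5) and Lemma 1(b), almost every cluster has a number $B^*$ such that $X^*$ has the distribution of $B^*+k(V)$ within that cluster.

Within a cluster, $T$ is almost surely a function of $V^*$, so we may write $X^*=x(V^*)$. By (5), $(v-v')\{x(v)-x(v')\}\ge0$ for almost all $(v,v')$. For almost every $v$, the value $x(v)$ is therefore a $v$-quantile of $X^*$, and so equals $B^*+k(v)$. Hence $R-B^*=k(V^*)+\varepsilon^*$, as required. ∎

### A.4 Proof of Theorem 2 and the Corollary

Mark a competing structure by tildes, and put $\psi(t,u)=\widetilde H\{t,G(t,u)\}$. This function is continuous and strictly increasing in $u$.

*Step 1: the residuals differ by a scale factor and a function of dose.* Apply Theorem 1 to the competing population. Given $(\widetilde Q,\widetilde B)$, the pair $(H(T,Y)-B^*,\widetilde V)$ has the distribution of $(U,V)$, where $B^*$ is a function of $(\widetilde Q,\widetilde B)$. Also,

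$$\psi\{T,H(T,Y)\}=\widetilde B+\widetilde U.$$

Let $q(v,\cdot)$ and $\widetilde q(v,\cdot)$ be the conditional quantile functions of $U$ and $\widetilde U$ at rank $v$. By (A3), each maps $(0,1)$ onto $\mathbb R$. Matching conditional quantiles gives, for almost every cluster, almost every $v$ and all $p$,

$$\psi\{\widetilde Q(v),\,B^*+q(v,p)\}=\widetilde B+\widetilde q(v,p).\tag{6}$$

By (A4), we can fix $\widetilde Q$ so that (6) holds for uncountably many values of $\widetilde B$. Take two such values $\widetilde b_1,\widetilde b_2$, with corresponding values $b_1^*,b_2^*$ of $B^*$. Subtracting the two versions of (6) gives

$$\psi(t,\,u+b_1^*-b_2^*)-\psi(t,u)=\widetilde b_1-\widetilde b_2$$

for all $u$ and a dense set of $t$, hence for all $t$. In particular, distinct values of $\widetilde B$ give distinct values of $B^*$.

The numbers $d$ for which $\psi(t,u+d)-\psi(t,u)$ is constant in $(t,u)$ form a closed subgroup of $\mathbb R$. This subgroup is uncountable, so it is $\mathbb R$. The constant is continuous and additive in $d$. Consequently

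$$\psi(t,u)=\lambda u+\delta_1(t),\qquad\text{that is,}\qquad\widetilde H=\lambda H+\delta_1,\tag{7}$$

with $\lambda>0$ and $\delta_1$ continuous. If $\delta_1$ is constant, the two counterfactual maps agree. Suppose from now on that it is not.

*Step 2: the competing dose equation is additive.* Substitute (7) into (6) and integrate over $p$. For almost every cluster and almost every $v$,

$$\delta_1\{\widetilde Q(v)\}=\widetilde B-\lambda B^*+\ell_1(v),\qquad\ell_1(v)=E(\widetilde U\mid\widetilde V=v)-\lambda E(U\mid V=v).$$

The left side is continuous in $v$. So $\ell_1$ has a continuous version, for which the identity holds at every $v$. By Jensen's inequality, $\ell_1(V)$ is light-tailed. By Lemma 2(a), applied to the competing population, $\delta_1$ is strictly monotone. Then $\ell_1$ is strictly monotone in the same direction.

*Step 3: the true dose equation is additive.* By Step 2, whenever $s_1+\dots+s_4=0$,

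$$E\exp\Big\{i\sum_{j\le4}s_j\delta_1(T_j)\Big\}=\prod_{j\le4}\varphi_{\ell_1(V)}(s_j).$$

This identity involves only four observed doses, so it holds in the true population too. By Lemma 1(b), in almost every true cluster $\delta_1\{Q(V)\}$ has the distribution of $a+\ell_1(V)$ for some $a$. Both functions of $V$ are continuous and monotone in the same direction, so they coincide. Thus (2) holds for $\delta_1$ or $-\delta_1$. This proves (a).

*Step 4: the additive case.* Suppose that (2) holds on the scale $\delta$. By Step 3 and Lemma 2(a), every $\delta_1$ in (7) is an affine function of $\delta$. Every competing counterfactual map therefore has the form (3).

Conversely, for $c\in\mathbb R$ define

$$G_c(t,u)=G\{t,u-c\delta(t)\},\qquad B_c=B+ca,\qquad U_c=U+c\,\ell(V).$$

Since $a$ is a function of $Q$ and $\ell(V)$ is light-tailed, this structure satisfies (A1)–(A4). By (2), $G_c(T,B_c+U_c)=Y$ for every patient. It thus generates the same data at every cluster size, and its counterfactual map is (3). This proves (b).

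For the Corollary, Lemma 2(b) shows that any $\delta$ in (2) is affine. Additivity would then make the dose distributions translates of one distribution. ∎

### A.5 Proof of Theorem 3

(a) The highest-dosed patient in $S$ has the highest rank, and the highest of $r$ uniform ranks has density $rv^{r-1}$. Therefore

$$E(D_S^T\mid\text{cluster})=\Delta_r,\qquad E(D_S^Y\mid\text{cluster})=\beta\Delta_r+\kappa_r.$$

So $e_S=D_S^Y-\beta D_S^T-\kappa_r$ has conditional mean zero. Given the cluster, $Z_S$ has mean $\Delta_r$ and is independent of $(D_S^T,e_S)$. It follows that

$$E\zeta=0,\qquad\operatorname{Cov}(Z_S,D_S^T)=\operatorname{Var}(\Delta_r).$$

The cluster term cancels from $e_S$, so the fourth moments give $E\zeta^2<\infty$.

With bars denoting sample averages,

$$\widehat\beta_r-\beta=\frac{\overline\zeta-(\overline Z-E\Delta_r)\,\overline e}{\widehat{\operatorname{Cov}}(Z,D^T)}.$$

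The denominator converges in probability to $\operatorname{Var}(\Delta_r)$, and the second term of the numerator is $O_p(1/m)$. The central limit theorem for the i.i.d. cluster variables $\zeta$ completes the proof.

(b) Let $Q^c=Q-\int_0^1Q$. Then $\Delta_r=r\int_0^1v^{r-1}Q^c(v)\,dv$ for $r\ge2$, and $\int_0^1Q^c=0$. An integrable function on $(0,1)$ is determined by its moments. So if every $\Delta_r$ is almost surely constant, $Q^c$ almost surely equals a fixed function $\ell$ almost everywhere, and the dose distributions are translates.

In that case $T=a+\ell(V)$. For every $c$, replacing $(\beta,B,U)$ by $(\beta-c,\ B+ca,\ U+c\,\ell(V))$ preserves both the assumptions and the data. ∎
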